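# SkipRR: Bounded Queues at Full Load in Fat Trees with Path-Blind Hosts

Claude

*Autonomous unpublished manuscript*

## Abstract

Destination-based rotation, as in DRB and Ofan, aims to keep fat-tree queues independent of the message size $m$ at 100% load. It must choose actual paths, so it needs either modified switches or hosts that know the topology. We ask whether a host can do as well when it can only write an opaque entropy value for the switches to hash.

Without feedback it cannot: every such scheme has expected average queue $\Omega(\sqrt m)$ on random permutations. With ordinary ACKs it can. We introduce SkipRR, which rotates over entropies and skips each in proportion to its unacknowledged packets. We prove that its expected peak backlog over an infinite run is finite. This holds in every feed-forward network, for every constant-rate workload whose mean link loads under hashing are at most 1. The model is a slotted, lossless FIFO network with equal packets, ideal hashing, and ACKs that use no link capacity. For permutations and all-to-all on a failure-free three-level fat tree, a fixed-parameter version has, with high probability, a backlog polynomial in the radix and linear in the round-trip transit time. Our constants are large.

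## 1 Introduction

**Load balancing at full load.** AI collectives drive links at line rate, and a fully loaded link never makes up for an idle slot. McClure et al. [1] therefore call a load-balancing (LB) scheme optimal if its average queue $q(m)$ stays bounded as the message size $m$ grows. They show that random packet spraying gives $\Theta(\sqrt m)$. Using a queueing approximation, they obtain $O(1)$ for DRB [3], Ethereal [4] and their own switch-based scheme, Ofan.

**Path-blind hosts.** All three schemes divide traffic exactly among known paths. The difficulty of giving hosts that knowledge is one of the main arguments in [1] for moving LB into the switch.

A host on a standard ECMP fabric has a weaker interface. It writes an *entropy* in the header, and the switches hash it to a path. The host does not know how many paths exist or which entropies share one. We call such a host *path-blind*, and ask:

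> Can path-blind hosts achieve $q(m)=O(1)$ at 100% load?

Both obvious strategies fail. Fresh entropies amount to random spraying. Rotating over a fixed list almost always overloads some link slightly, which gives linear growth.

**SkipRR.** We answer the question positively, using three ideas.

**(1) Rotate, but skip.** An entropy on a slow path has more unacknowledged packets. Skipping it in proportion to that number corrects the hash's imbalance. The skips are deterministic, so no sampling noise accumulates.

**(2) Equal delays are enough.** Skipping equalizes the delays of a flow's paths, but does not directly limit their common value. We prove that this value cannot creep upward, however long the run.

**(3) Grow on timeout.** A flow that waits too long for an ACK enlarges its list and reacts more gently. Flows do this without coordinating, and almost surely only finitely often.

**Contributions.** In the model of §2, we prove the following.

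- Every path-blind scheme without feedback has $\mathbb E\,q(m)=\Omega(\sqrt m)$ on random permutations (Theorem 1).
- SkipRR has finite expected peak backlog for constant-rate flows in any feed-forward network with mean link loads at most 1 (Theorem 2). It has no parameters and needs no ECN marks or switch changes. The proof treats the exact packet dynamics at every layer.
- With fixed parameters, the backlog for permutations and all-to-all on a failure-free three-level fat tree is polynomial in the radix, with high probability (Theorem 3).

§2 gives the model, §3 the lower bound, and §4 the algorithm and its guarantees. §5 discusses limitations and §6 earlier work. Proofs are in the appendices.

## 2 Background and Methodology

### 2.1 Network and Workloads

**Links.** The network is *feed-forward*: each link has a layer in $\{1,\dots,h\}$, and layers strictly increase along every path. Each link has an unbounded FIFO queue. Packets have equal size and are never lost.

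Time is slotted. In each slot, in this order:

1. ACKs arrive.
2. Flows send.
3. Packets join queues, with ties ordered arbitrarily.
4. Each nonempty queue serves one packet.

We write $Q_e(t)$ for the number of packets waiting at link $e$ at the end of slot $t$. The network starts empty.

**Flows.** Flow $f$ has rate $r_f\in(0,1]$ and sends at most one packet per slot, at prescribed times. In any $t$ consecutive slots, its number of packets is within 1 of $r_ft$.

**Hashing.** Each pair (flow, entropy) is assigned, once and independently, to one of that flow's *routes*. Route $c$ has link sequence $p_c$ and probability $\nu_c>0$. If $c$ belongs to $f$, its mean rate is $\mu_c=r_f\nu_c$. The workload is *admissible* if
$$\rho_e:=\sum_{c:\,e\in p_c}\mu_c\le1\qquad\text{for every link }e.$$
We write $N\ge2$ for the number of links plus the number of routes.

**Fat trees.** The three-level fat tree of radix $k=2w$, with $w\ge2$, has $n=k^3/4$ hosts and $h=5$ layers of switch queues. A *rack* is the set of $w$ hosts under one edge switch. Hashing is uniform over shortest paths. A workload is admissible whenever each host sends and receives at total rate at most 1. This includes permutations and uniform all-to-all at line rate.

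### 2.2 Isolating the Load-Balancing Layer

**No congestion control.** As in [1], a flow never slows down. It only chooses entropies.

**ACKs.** Each delivered packet is acknowledged, and ACKs use no link capacity. An unacknowledged packet that is not waiting in a queue is *in transit*. Each packet is in transit at the end of at most $R$ slots, counting the return of its ACK. Within this limit, transit times are arbitrary. A packet in transit was sent or served in the last $R$ slots, so at most $NR$ packets are in transit at once.

**Metric.** Let $G(t)$ be the total number of unacknowledged packets at the end of slot $t$. We let the flows run forever and bound $\sup_tG(t)$. A collective whose flows stop together is a prefix of this run, after which $G$ can only fall. Our bounds therefore apply, for every $m$, to the largest queue and to the average $q(m)$ over switch queues and sending slots.

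## 3 Path-Blind LB

Table 1 compares our results with those of [1].

| Scheme | Where | Path-blind | $\mathbb E\,q(m)$ | Basis |
|---|---|---|---|---|
| DRB, Ethereal | host | no | $O(1)$ | approximation; exact at first layer [1] |
| Ofan | switch | no | $O(1)$ | approximation; exact at first layer [1] |
| Random spraying [5] | host | yes | $\Theta(\sqrt m)$ | upstream delays neglected [1] |
| Any scheme without feedback | host | yes | $\Omega(\sqrt m)$ | Theorem 1 |
| **SkipRR** | host | yes | $O(1)$ | Theorem 2 |

*Table 1: Random permutations at line rate on a fixed fat tree.*

A scheme is *without feedback* if the entropies it uses are independent of the hash. Hosts may share randomness and know the whole workload.

**Theorem 1.** *Consider a path-blind scheme without feedback on the fat tree. Suppose each of the $w$ hosts of some rack sends a rate-1 flow out of the rack. After any $t\ge1$ slots of sending, the rack's uplinks hold at least $\sqrt t/4$ packets with probability at least $3/16$. Hence $\mathbb E\,q(m)=\Omega(\sqrt m)$ for a random derangement.*

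The proof is in Appendix A. Reusing an entropy only increases the variance of a link's load, so no schedule of entropies improves on the growth rate of random spraying.

## 4 SkipRR

### 4.1 Algorithm

**Rotation.** A flow has a *pool* of entropies $1,\dots,M$, an integer $b\ge2$, and a pointer that visits the pool cyclically. For entropy $j$ it stores the number $n_j$ of unacknowledged packets and a *debt* $d_j$, both initially zero. To send a packet:

```
repeat
    j ← next entropy in cyclic order
    d[j] ← d[j] + n[j]
    if d[j] ≥ b:  d[j] ← d[j] − b               (skip j)
    else:         send with j; n[j] ← n[j] + 1; stop
```

An ACK for entropy $j$ decrements $n_j$. Thus $j$ loses about a fraction $n_j/b$ of its turns.

The rule preserves $n_j\le b$ and $0\le d_j<b$. The loop terminates whenever the flow has fewer than $T:=Mb$ unacknowledged packets.

**Levels.** At level $\ell$, a flow uses
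$$M=\ell!,\qquad b=\ell+1,\qquad T=(\ell+1)!.$$
It starts at level 1. In each slot, after processing ACKs, it checks for an unacknowledged packet sent at least $T/2$ slots ago. If there is one, it moves up a level. It then appends the new entropies and keeps its pointer, counters and debts.

After the check, all of the flow's unacknowledged packets are less than $T/2$ slots old. The loop therefore always terminates.

### 4.2 Bounded Queue Sizes

**Theorem 2.** *For every feed-forward network, admissible constant-rate workload and transit bound $R$ as in §2, SkipRR satisfies*
$$\mathbb E\Big[\sup_{t\ge0}G(t)\Big]<\infty .$$
*In particular, on a fixed fat tree, $\mathbb E\,q(m)=O(1)$ for every permutation and for uniform all-to-all at line rate.*

**Failures.** Suppose a fixed set of links has failed, and each switch hashes uniformly over the ports that still lead to the destination. The mean link loads are then the long-run loads of Ofan, which rotates over those same ports. Theorem 2 thus covers every constant-rate workload that overloads no link under Ofan. The hosts are never told about the failures.

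**Dependence on network size.** Our proof of Theorem 2 gives a constant that is at least exponential in $N$. We can do better if all flows use the same fixed $M$ and $b$, with no levels. In this version a flow may act arbitrarily once it has $T$ unacknowledged packets, which never happens on the event below.

**Theorem 3.** *For every feed-forward network and admissible constant-rate workload there is a constant $C$ with the following property. Let $0<\delta<1$, and let all flows run the rotation with the same fixed parameters*
$$b\ge C,\qquad M\ge R+b^2\ln(C/\delta).$$
*Then, with probability at least $1-\delta$, $G(t)\le CM$ for all $t$.*

*On a failure-free three-level fat tree, if each host sends and receives at total rate at most 1 and all rates are multiples of $1/D$, one can take $C=(kD)^{O(1)}$.*

Permutations have $D=1$ and all-to-all has $D=n-1$. For both, suitable parameters give a backlog of at most $k^{O(1)}\big(R+\log(1/\delta)\big)$.

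**Why it works.** With gentle skipping, each FIFO queue holds its routes in nearly fixed proportions. The network then behaves like a linear system reflected at empty queues. An energy argument shows that the routes of each flow have nearly equal delays.

This leaves directions that skipping cannot detect. For example, lengthening every queue into one core switch and equally shortening every queue out of it changes no path delay. Over an unbounded run, small errors might accumulate in such a direction.

These directions move only when links idle, and a link idles only when its queue is empty. Lemma 5 turns those two facts into a bound that is independent of time. Appendix B gives this argument, and Appendices C and D deduce Theorems 2 and 3.

## 5 Discussion

**Constants.** The degree of the polynomial in Theorem 3 is large and has not been optimized. We report no simulations and make no claim that SkipRR matches Ofan at practical message sizes.

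**Scope.** We do not treat losses, changing rates, or ACKs that compete with data. We also require admissibility under the hash's own distribution. After failures, a workload may be feasible only under a different split, and we leave open whether path-blind hosts can then keep queues bounded.

## 6 Related Work

**Rotation.** The $O(1)$ criterion and the fixed-rate methodology come from [1, 2]. Per-destination rotation at hosts is due to DRB [3]. Our debt counter adapts the deficit counter of deficit round robin [10].

**Reusing entropies.** The closest scheme is REPS [6], which reuses the entropies of packets that were not ECN-marked. Its authors prove convergence at full injection rate in a single-stage balls-into-bins model with a marking threshold. That model has no queues in series. For the fat tree, [1] gives no bound for REPS and observes growth close to $\sqrt m$.

MRC [7] also sprays adaptively from the host. ACK clocking goes back to Jacobson [8], and MP-RDMA [9] uses it to select paths. Our contribution is the particular rule and its network-wide guarantee at full load.

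**Queueing and control.** Fluid models of window control and multipath routing [11, 12] let sources adjust their total rates, which our flows cannot do.

Our proof follows the plan of Bramson [13] and Williams [14]: show that the state stays near a subspace, then bound the reflected motion within it. Oscillation inequalities for the second task go back to Bernard and El Kharroubi [15], with constants that depend on the reflection matrix. Lemma 5 gives a polynomial constant in our setting. Its proof borrows the multiplier method of Zames and Falb [16].

## 7 Conclusion

In the model studied here, hosts can keep queues bounded at 100% load without knowing or choosing their paths. They do need feedback, and a count of unacknowledged packets per entropy is enough when combined with a timeout that enlarges the pool.

## References

1. S. McClure, E. Cohen, J. Krebs, A. Shpiner, M. Silberstein, S. Shenker, S. Ratnasamy, I. Keslassy. Ofan: Optimal load balancing for AI training. arXiv:2610.07230, 2026.
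2. S. McClure et al. Load balancing for AI training workloads. arXiv:2507.21372.
3. J. Cao et al. Per-packet load-balanced, low-latency routing for Clos-based data center networks. CoNEXT, 2013.
4. V. Addanki et al. Ethereal: Divide and conquer network load balancing in large-scale distributed training. Preprint, 2024.
5. A. Dixit et al. On the impact of packet spraying in data center networks. INFOCOM, 2013.
6. T. Bonato et al. REPS: Recycled entropy packet spraying for adaptive load balancing and failure mitigation. EuroSys, 2026.
7. J. Araujo et al. Resilient AI supercomputer networking using MRC and SRv6. arXiv:2605.04333, 2026.
8. V. Jacobson. Congestion avoidance and control. SIGCOMM, 1988.
9. Y. Lu et al. Multi-path transport for RDMA in datacenters. NSDI, 2018.
10. M. Shreedhar, G. Varghese. Efficient fair queueing using deficit round robin. SIGCOMM, 1995.
11. J. Mo, J. Walrand. Fair end-to-end window-based congestion control. *IEEE/ACM Trans. Networking* 8, 2000.
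12. F. Kelly, T. Voice. Stability of end-to-end algorithms for joint routing and rate control. *ACM SIGCOMM CCR* 35, 2005.
13. M. Bramson. State space collapse with application to heavy traffic limits for multiclass queueing networks. *Queueing Systems* 30, 1998.
14. R. J. Williams. Diffusion approximations for open multiclass queueing networks: sufficient conditions involving state space collapse. *Queueing Systems* 30, 1998.
15. A. Bernard, A. El Kharroubi. Régulations déterministes et stochastiques dans le premier « orthant » de $\mathbb R^n$. *Stochastics and Stochastics Reports* 34, 1991.
16. G. Zames, P. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control* 6, 1968.
17. A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49, 1952.

## Appendix A. Proof of Theorem 1: No Feedback

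Condition on the entropies used. Let $a_i$ be the number of packets sent toward uplink $i$ in the first $t$ slots, so $\sum_ia_i=wt$. As in [1], we measure time from the moment the hosts' first packets reach the edge switch, with the same constant delay on each host link. The uplinks then hold at least
$$\sum_i(a_i-t)^+=\tfrac12\sum_i|a_i-t|$$
packets.

Condition further on the set $J$ of (flow, entropy) pairs hashed to uplink 1 or 2. Let pair $j\in J$ carry $m_j$ of these packets. If $\sum_Jm_j\le t$, then $a_1+a_2\le t$ and the backlog is at least $t/2$.

Otherwise, $a_1-a_2=\sum_J\pm m_j$ with independent uniform signs. Its variance is $v=\sum_Jm_j^2>t$ and its fourth moment is at most $3v^2$. The Paley–Zygmund inequality gives
$$\Pr\big[(a_1-a_2)^2\ge v/4\big]\ge(3/4)^2/3=3/16.$$
On this event the backlog is at least $|a_1-a_2|/2\ge\sqrt t/4$.

If the host links instead have arbitrary transit times of at most $R$, this bound is reduced by at most $wR$, which does not affect the growth rate.

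Under a random derangement, a given rack has no internal flow with probability at least $1-w(w-1)/(n-1)\ge13/15$, as noted in [1]. Averaging over racks and over $t\le m$ proves the last claim. ∎

## Appendix B. Balanced Pools Keep Queues Bounded

This appendix is deterministic. Routes may have empty or identical link sequences, which Appendix C needs. Vector norms are Euclidean.

### B.1 Definitions and Statement

For a vector $x$ indexed by links, put
$$x(c)=\sum_{e\in p_c}x_e,\qquad \bar x(f)=\sum_{c\in f}\nu_c\,x(c).$$
Let $\gamma_e=1-\rho_e\ge0$.

**The workload matrix.** Set $A_{ee}=1$. For $e'\ne e$, let $A_{ee'}$ be the sum of $\mu_c$ over routes that visit $e'$ and later $e$. Row and column sums are at most $h$, and
$$x^\top Ax=\sum_e\Big(1-\frac{\rho_e}2\Big)x_e^2+\frac12\sum_c\mu_c\,x(c)^2 .$$
Hence
$$\|A\|\le h,\qquad x^\top Ax\ge\tfrac12|x|^2. \tag{1}$$

**The imbalance matrix.** Writing $f$ for the flow of route $c$, define
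$$(Lx)_e=\sum_{c:\,e\in p_c}r_f\mu_c\big(x(c)-\bar x(f)\big).$$
Then
$$y^\top Lx=\sum_cr_f\mu_c\big(y(c)-\bar y(f)\big)\big(x(c)-\bar x(f)\big).$$
So $L$ is symmetric and positive semidefinite. Moreover, $Lx=0$ exactly when $x(c)$ is constant over the routes of each flow.

**The condition number.** Let $E_+$ be the union of the supports of the vectors in the cone $\{x\ge0:Lx=0,\ \gamma\cdot x=0\}$. Note that $\gamma$ vanishes on $E_+$. The cone lies in the subspace
$$K=\{x: Lx=0,\ x_e=0\text{ for }e\notin E_+\}.$$
Choose $\kappa\ge1$ such that:

- **(K1)** $\operatorname{dist}(x,K)\le\kappa\big(\sqrt{x^\top Lx}+\gamma\cdot x\big)$ for all $x\ge0$.
- **(K2)** Some $y\in K$ has $1\le y_e\le\kappa$ for all $e\in E_+$.

A finite $\kappa$ exists. For (K2), take a suitably scaled sum of vectors in the cone. For (K1), apply Hoffman's theorem [17] to the cone, written with $L^{1/2}x=0$. That theorem says that the distance to the nonempty solution set of a finite system of linear inequalities is at most a constant times the largest violation.

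**Balanced pools.** A pool is *balanced* if, for each route $c$ of its flow, the fraction of its entropies hashed to $c$ is within $1/b$ of $\nu_c$. For common $M$ and $b$, Hoeffding's inequality gives
$$\Pr[\text{some pool is not balanced}]\le2Ne^{-2M/b^2}. \tag{2}$$

**Proposition 4.** *For every admissible workload there is an integer $C_0\le(N\kappa)^{c_h}$, with $c_h$ depending only on $h$, such that the following holds. Suppose that during an interval of slots all flows run the rotation with the same $M,b$ and balanced pools. Let $\Delta\ge M$ be an integer with $T=Mb\ge C_0^2\Delta$. Suppose that at most $\Delta$ packets are unacknowledged at the start, and that at most $\Delta$ are in transit at the end of each slot. Then $G\le C_0\Delta$ throughout the interval.*

The initial pointers and debts may be any valid ones.

### B.2 A Bound on Slow Drift

**Lemma 5.** *Let $A$ satisfy (1), let $0<\alpha\le1$, and let $\theta,\Lambda>0$. Let $Z$ be a 2-Lipschitz vector-valued function on $\mathbb R$ that is zero on $(-\infty,0]$ and constant on $[\Lambda,\infty)$. Suppose that $|Z(\Lambda)|\ge\alpha\Lambda$ and*
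$$\big(Z(\lambda)-Z(\lambda-\tau)\big)^\top AZ'(\lambda)\le\theta\qquad\text{for almost all }\lambda\text{ and all }\tau>0. \tag{3}$$
*Then $\Lambda\le(C_h\alpha^{-3})^{8h}\,\theta$, where $C_h$ depends only on $h$.*

For symmetric $A$, it would suffice to take $\tau=\lambda$ and integrate. Our $A$ is triangular, so we combine all lags $\tau$.

*Proof.* Put $v=Z'$. For $a>0$ define
$$u_a(\lambda)=\int_0^\infty e^{-a\tau}v(\lambda-\tau)\,d\tau=a\int_0^\infty e^{-a\tau}\big(Z(\lambda)-Z(\lambda-\tau)\big)\,d\tau,$$
and let $J(a)=\int u_a^\top Av\,d\lambda$. The first expression gives $J(a)\le4h\Lambda/a$. The second, with (3), gives $J(a)\le\theta\Lambda$.

Set $\eta=1/(8h)$. Splitting the integral at $a=4h/\theta$ yields
$$\int_0^\infty J(a)\,a^{-\eta}\,da\le C'_h\,\theta^\eta\Lambda. \tag{4}$$

For a lower bound, take Fourier transforms, so that $\hat u_a(\omega)=\hat v(\omega)/(a+i\omega)$. By (1), the number $\hat v^*A\hat v$ has real part at least $|\hat v|^2/2$ and modulus at most $h|\hat v|^2$. Plancherel's theorem gives
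$$J(a)\ge\frac1{2\pi}\int\frac{a/2-h|\omega|}{a^2+\omega^2}\,|\hat v(\omega)|^2\,d\omega .$$
We also have
$$\int_0^\infty\frac{a^{1-\eta}\,da}{a^2+\omega^2}=\frac{\pi|\omega|^{-\eta}}{2\sin(\pi\eta/2)}\ge8h|\omega|^{-\eta},$$
$$\int_0^\infty\frac{|\omega|\,a^{-\eta}\,da}{a^2+\omega^2}=\frac{\pi|\omega|^{-\eta}}{2\cos(\pi\eta/2)}\le2|\omega|^{-\eta}.$$
Since $\hat v$ is bounded and square-integrable, Fubini's theorem applies. The left side of (4) is therefore at least $\frac1\pi\int|\omega|^{-\eta}|\hat v|^2\,d\omega$.

Finally, $\hat v(0)=Z(\Lambda)$ and $|\hat v(\omega)-\hat v(0)|\le|\omega|\Lambda^2$. So $|\hat v(\omega)|\ge\alpha\Lambda/2$ for $|\omega|\le\alpha/(2\Lambda)$, and
$$\int|\omega|^{-\eta}|\hat v|^2\,d\omega\ge\alpha^3\Lambda^{1+\eta}/4 .$$
Comparing with (4) gives $\Lambda^\eta\le4\pi C'_h\alpha^{-3}\theta^\eta$. ∎

### B.3 Proof of Proposition 4

**Proof outline.** Steps 1 and 2 describe the senders and the FIFO queues. Step 3 constructs a reflected linear system that stays close to the true queues. Step 4 bounds its distance from $K$, and Step 5 bounds its motion within $K$. Step 6 closes an induction on time.

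**Setup.** Let the interval begin with slot 1. Regard packets queued at time 0 as being in transit and joining their queues first in slot 1. This changes nothing and makes $Q(0)=0$.

For an integer $C_0\ge2N$ to be chosen, put
$$H=C_0\Delta,\qquad\varepsilon=\Delta+H^2/T.$$
Then $T\ge2H$ and $1\le M\le\varepsilon\le2H/C_0\le H$.

Fix $t^*$ such that $G(t)\le H$ for all $t\le t^*$. All times in Steps 1–5 are at most $t^*$. The notation $O(\cdot)$ hides a power of $N\kappa$ whose exponent depends only on $h$. It hides no dependence on $t^*$, $C_0$, $\Delta$, $M$ or $b$.

Let $S_c(t)$ and $S_f(t)$ count the packets sent in slots $1,\dots,t$ on route $c$ and by flow $f$. Let $n_c(u)$ and $n_f(u)$ be the corresponding unacknowledged counts just before sending in slot $u$.

**Step 1: the senders.** We claim that for $0\le t-s\le T$,
$$S_c(t)-S_c(s)=\sum_{\substack{s<u\le t\\ f\text{ sends in }u}}\Big(\nu_c-\frac{n_c(u)-\nu_cn_f(u)}T\Big)+O(\varepsilon). \tag{5}$$

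Suppose that $f$ makes $a\le T$ sends and $z$ skips in this window. Number these visits $i=1,\dots,a+z$, and let $n_j[i]$ be the counter of entropy $j$ just before visit $i$. Debts stay in $[0,b)$, so the number of skips of $j$ is within 1 of
$$\frac1b\sum_{i\text{ visits }j}n_j[i].$$

The partial sums of $\mathbf 1[i\text{ visits }j]-1/M$ lie in $[-1,1]$. By summation by parts, $\sum_{i\text{ visits }j}n_j[i]$ differs from $\frac1M\sum_in_j[i]$ by at most the final value of $n_j$ plus its total variation. Summed over $j$, this is at most $2H+2a\le3T$. So, for any set $J$ of entropies, the number $z_J$ of skips in $J$ satisfies
$$\Big|z_J-\frac1T\sum_i\sum_{j\in J}n_j[i]\Big|\le4M. \tag{6}$$

For the whole pool, (6) gives $z\le(T+z)H/T+4M$, so $z\le2H+8M$. Deleting the skipped visits from the sum in (6) therefore costs at most $zH/T=O(\varepsilon)$.

Now let $J$ be the set of entropies hashed to $c$. We have shown
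$$z_J=\frac1T\sum_{\text{sends}}n_c+O(\varepsilon),\qquad z=\frac1T\sum_{\text{sends}}n_f+O(\varepsilon).$$
By balance, and because $(a+z)/b=O(M)$, the set $J$ receives $\nu_c(a+z)+O(M)$ visits. Subtracting $z_J$ gives (5).

**Step 2: the contents of a queue.** Let $Q_{c,e}$ count the packets of route $c$ waiting at $e\in p_c$. We claim that for $0\le t-s\le H$:

- **(a)** Route $c$ brings $\mu_c(t-s)+O(\varepsilon)$ packets to $e$ in $(s,t]$.
- **(b)** $Q_e(t)-Q_e(s)=O(\varepsilon)$.
- **(c)** $Q_{c,e}(t)=\mu_cQ_e(t)+O(\varepsilon)$.

We use induction on the layer of $e$.

*Proof of (a).* If $e$ is the first link of $p_c$, use (5) and the transit bound. The correction in (5) has at most $H$ terms, each of size at most $H/T$. Otherwise, let $e'$ be the preceding link. Departures of $c$ from $e'$ equal its arrivals minus the change in $Q_{c,e'}$. So (a) follows from (a)–(c) at $e'$ and the transit bound.

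*Proof of (b).* By (a), total arrivals at $e$ in any window of length at most $H$ are within some $B=O(\varepsilon)$ of $\rho_e$ times that length. Lindley's formula gives
$$Q_e(s)-\gamma_eH-B\le Q_e(t)\le Q_e(s)+B.$$
This proves (b) if $\gamma_eH\le B$. If $\gamma_eH>B$, every window of exactly $H$ slots brings at most $H$ packets. Lindley's formula from time 0 then gives $Q_e\le B$ at all times, which also proves (b).

*Proof of (c).* Assume $Q_e(t)>0$, and let the oldest waiting packet have arrived in slot $s$. By (a), only $O(\varepsilon)$ packets arrived in that slot. The link served $t-s$ packets in $(s,t]$, all ahead of this one. Hence $t-s\le Q_e(s)\le H$ and $Q_e(s)=t-s+O(\varepsilon)$. All arrivals in $(s,t]$ are still waiting, so $Q_{c,e}(t)=\mu_c(t-s)+O(\varepsilon)$. Now apply (b).

**Step 3: a reflected linear system.** By Step 2 and the transit bound, $n_c(u)=\mu_cx(c)+O(\varepsilon)$, where $x=Q(u)$. With the same $x$, define
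$$g_c(u)=-\frac{r_f\mu_c}T\big(x(c)-\bar x(f)\big),$$
and put
$$E_c(t)=S_c(t)-\nu_cS_f(t)-\sum_{u=1}^tg_c(u),\qquad E_c(t)=0\ \text{ for }t\le0.$$

Over any window of at most $T$ slots, $E_c$ changes by $O(\varepsilon)$. To see this, substitute the estimate for $n_c$ into (5). Then replace the sum over sending slots by $r_f$ times the sum over all slots. By summation by parts and (b), the replacement costs $O((H+T\varepsilon)/T)=O(\varepsilon)$.

Define
$$\sigma_c(t)=\sum_{u=1}^tg_c(u)+\frac1T\sum_{u=t-T+1}^tE_c(u)$$
at integer times, and interpolate linearly. It has three properties:

- $S_c(t)=\mu_ct+\sigma_c(t)+O(\varepsilon)$ at integer times.
- $\sigma_c'=g_c(u)+O(\varepsilon/T)$ on $(u-1,u)$.
- $\sum_{c\in f}\sigma_c=0$ exactly, since both $g_c$ and $E_c$ sum to zero over $c\in f$.

Put $\xi_e(t)=\sum_{c:\,e\in p_c}\sigma_c(t)-\gamma_et$. If $x\in K$, then $x(c)$ is constant within each flow and $\gamma\cdot x=0$. The third property thus gives
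$$\xi(t)\perp K. \tag{7}$$

Define $X$ and $Y$ one layer at a time by
$$\phi_e=\xi_e-\sum_{e'\ne e}A_{ee'}X_{e'},\qquad Y_e(t)=-\min_{0\le s\le t}\phi_e(s),\qquad X_e=\phi_e+Y_e .$$
These functions start at zero and are continuous and piecewise linear. They satisfy
$$AX=\xi+Y,\qquad X\ge0, \tag{8}$$
and $Y_e$ is nondecreasing and increases only when $X_e=0$.

The true queue has the same form. We have $Q_e(t)=\psi_e(t)-\min_{s\le t}\psi_e(s)$, where $\psi_e(t)$ is the number of arrivals at $e$ minus $t$. Up to $O(\Delta)$, those arrivals are the packets sent toward $e$ minus the ones waiting upstream. By (c),
$$\psi_e=\xi_e-\sum_{e'\neq e}A_{ee'}Q_{e'}+O(\varepsilon).$$
Subtracting the running minimum at most doubles uniform distances, and $\xi$ has slope $O(1)$. Induction over the layers gives
$$X(t)=Q(\lceil t\rceil)+O(\varepsilon). \tag{9}$$
In particular, $|X|=O(H)$.

**Step 4: delays equalize.** Let $V(x)=\frac12x^\top Lx+T\gamma\cdot x$. The formula for $\sigma'_c$ and (9) give
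$$T\xi'=-\nabla V(X)+\zeta,\qquad|\zeta|=O(\varepsilon).$$
On a linear piece where $Y_e'>0$, the function $X_e$ is identically zero. Hence $X\cdot Y'=X'\cdot Y'=0$ except at finitely many times.

Differentiate (8) and take inner products with $X'$ and with $X$. Using (1),
$$\frac d{dt}V(X)\le|\zeta||X'|-\frac T2|X'|^2,$$
$$V(X)\le X\cdot\nabla V(X)\le|X|\big(|\zeta|+hT|X'|\big).$$
Whenever $V(X)$ is increasing, the first inequality gives $T|X'|\le2|\zeta|$. The second then gives $V(X)=O(H\varepsilon)$. Since $V(X(0))=0$, we have $V(X)=O(H\varepsilon)$ at all times.

It follows that $X^\top LX=O(H\varepsilon)$ and $\gamma\cdot X=O(\varepsilon)$. By (K1),
$$\operatorname{dist}(X,K)=O(\sqrt{H\varepsilon}). \tag{10}$$

**Step 5: motion within $K$.** Let $\Pi$ be the orthogonal projection onto $K$. By (1), the restriction of $\Pi A$ to $K$ has an inverse of norm at most 2. Define $Z(t)\in K$ by $\Pi AZ=\Pi Y$.

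By (7) and (8), $\Pi AX=\Pi Y$ as well. Hence $|Z-X|\le(1+2h)\operatorname{dist}(X,K)$. By (10), there is a positive $\theta_0=O(\sqrt{H\varepsilon})$ with $|Z-X|\le\theta_0$ throughout. Consequently $Z_e\ge-\theta_0$ always, and $Z_e\le\theta_0$ whenever $Y_e$ increases.

The vector $Z$ depends only on the coordinates of $Y$ in $E_+$. Reparametrize those coordinates and $Z$ by
$$\lambda=\sum_{e\in E_+}Y_e\in[0,\Lambda].$$
If $\Lambda=0$, then $Z=0$. Otherwise $Z$ is 2-Lipschitz in $\lambda$, and we extend it by constants outside $[0,\Lambda]$. Differences of values of $Z$ lie in $K$, so
$$\big(Z(\lambda)-Z(\lambda-\tau)\big)^\top AZ'(\lambda)=\sum_{e\in E_+}\big(Z_e(\lambda)-Z_e(\lambda-\tau)\big)Y_e'(\lambda)\le2\theta_0 .$$
With $y$ from (K2),
$$\Lambda\le y\cdot Y(\Lambda)=y^\top AZ(\Lambda)\le h\kappa\sqrt N\,|Z(\Lambda)| .$$
Lemma 5 applies with $\alpha=1/(h\kappa\sqrt N)$ and gives $\Lambda=O(\theta_0)$. In either case, $|Z|\le2\Lambda=O(\sqrt{H\varepsilon})$ throughout.

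**Step 6: closing the induction.** Step 5, (9) and the transit bound give
$$G(t^*)\le C_1\sqrt{H\varepsilon}\le C_1H\sqrt{2/C_0},$$
where $C_1$ is a power of $N\kappa$ that does not depend on $C_0$. Choose $C_0=\lceil\max(8C_1^2,2N)\rceil$. Then $G(t^*)\le H/2$.

Initially $G\le\Delta\le H/2$, and $G$ rises by at most $N\le H/2$ per slot. So if $G\le H/2$ up to some slot, then $G\le H$ at the next slot, and the estimate improves this to $H/2$. The proposition follows by induction. ∎

## Appendix C. Proof of Theorem 2: Finitely Many Levels

**Proof outline.** Flows at different levels use different parameters, so Proposition 4 does not apply directly. However, a flow can remain at a low level only if the queues on its routes are short. We count the time spent in those queues as transit time and apply the proposition to the rest of the network.

**Claim.** *There is $\ell_0\ge2$, depending only on the network, the workload and $R$, with the following property. If $\ell\ge\ell_0$ and the level-$\ell$ pools of all flows are balanced, then no flow passes level $\ell$.*

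*Proof.* Put $M=\ell!$ and $T=(\ell+1)M$. Suppose that a flow first passes level $\ell$ in slot $t^\dagger$, and consider the earlier slots.

**Step 1: epochs.** Call a flow *top* if it is at level $\ell$, and *low* otherwise. A route is *covered* if its flow is low and has an entropy for that route in its current pool. A link is *low* if it lies on a covered route. Pools are nested, so every packet of a low flow uses only low links.

Each flow becomes top at most once, and each route becomes covered at most once. These events divide time into at most $2N+1$ epochs. Within each epoch, the top flows and the covered routes are fixed.

**Step 2: low links have short queues.** Put
$$W=2M+\big\lceil(M+1)/\min_fr_f\big\rceil .$$
In an epoch $(t_0,t_1]$, we show that every low link $e$ has $Q_e(t)\le W$ for $t_0\le t\le t_1-W$.

Choose a low flow $f$ and an entropy $j$, in its pool throughout the epoch, whose route contains $e$. While $f$ remains low, its timeout is at most $M/2$, so its packets are acknowledged within $M$ slots.

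We claim that $f$ sends with $j$ during $(t,t+W-M]$. Otherwise $n_j=0$ from slot $t+M$ to the end of this window. During that time $f$ sends at least $M$ packets. Its pool has at most $M$ entropies, so it visits $j$. But a visit with $n_j=0$ is a send.

The packet sent with $j$ is acknowledged by slot $t+W$. It crosses $e$ after all the packets waiting there at time $t$, so $Q_e(t)\le W$.

**Step 3: one epoch.** During $(t_0,t_1-W]$, delete the low flows and low links. Count packets of top flows waiting at low links as being in transit. What remains is a run of the fixed-parameter rotation, with balanced pools and an admissible workload. At most $N(R+W)$ of its packets are in transit.

Let $C_0$ be the largest constant of Proposition 4 over the finitely many networks obtained by deleting flows and links. If no flow or no link remains, its conclusion is trivial. Put
$$\Delta=\max\{G(t_0),\,N(R+W)\}.$$
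If $T\ge C_0^2\Delta$, the top flows have at most $C_0\Delta$ unacknowledged packets up to slot $t_1-W$. The low flows have at most $NM\le\Delta$. The remaining slots of the epoch add at most $NW\le\Delta$. Thus $G\le(C_0+2)\Delta$ throughout the epoch.

**Step 4: all epochs.** There is a constant $C_2$, independent of $\ell$, such that
$$(C_0+2)^{2N+1}N(R+W)\le C_2M .$$
If $\ell+1\ge C_0^2C_2$, Step 3 applies to each epoch in turn. It gives $G\le C_2M$ before $t^\dagger$.

A packet therefore waits at most $C_2M$ slots at each link. Any packet still unacknowledged at $t^\dagger$ has age at most $R+hC_2M$. For large $\ell$ this is below the timeout $(\ell+1)M/2$, a contradiction. ∎

**Taking expectations.** Let $\ell^*$ be the first $\ell\ge\ell_0$ for which all level-$\ell$ pools are balanced. It depends only on the hash. By the claim and the timeout rule,
$$\sup_tG(t)\le N(\ell^*+1)!.$$
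By (2), $\Pr[\ell^*>\ell]\le2N\exp\big(-2\,\ell!/(\ell+1)^2\big)$ for $\ell\ge\ell_0$. Hence
$$\mathbb E\sup_tG(t)\le N(\ell_0+1)!+2N^2\sum_{\ell\ge\ell_0}(\ell+2)!\,\exp\Big(-\frac{2\,\ell!}{(\ell+1)^2}\Big)<\infty .\qquad∎$$

## Appendix D. Proof of Theorem 3: Fixed Parameters

**General networks.** Take $C=NC_0^2$ and $\Delta=NM$. By (2), all pools are balanced with probability at least $1-\delta$. At most $NR\le\Delta$ packets are in transit, and $T=bM\ge C_0^2\Delta$. Proposition 4 gives $G\le C_0NM\le CM$.

**Fat trees.** Here $h=5$ and $N\le5n+nDw^2$. It remains to show that $\kappa=(kD)^{O(1)}$.

Group the links into *bundles* of five kinds:

1. the $w$ links out of a rack;
2. the $w^2$ links out of a pod;
3. the $w^2$ links into a pod;
4. the $w$ links into a rack;
5. the link into a host.

All links of a bundle have the same load, which is a multiple of $1/(Dw^2)$. All routes of a flow cross the same bundles. The indicator of the fully loaded links therefore lies in the cone of §B.1. So $E_+$ is exactly the set of those links, and their indicator satisfies (K2). Call the other bundles *slack*.

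For (K1), take $x\ge0$ and put $s=\sqrt{x^\top Lx}+\gamma\cdot x$. Then $x_e\le Dw^2s$ on slack bundles, and $|x(c)-x(c')|\le2Dws$ for routes $c,c'$ of one flow. Thus $x$ satisfies the equations defining $K$ up to an error of $(kD)^{O(1)}s$. We show that it is equally close, up to a polynomial factor, to an exact solution.

**A change of coordinates.** Denote the coordinates in layers 1–4 by
$$x^1_{E,i},\qquad x^2_{P,i,j},\qquad x^3_{P,i,j},\qquad x^4_{E,i}.$$
Here $E$ is a rack, $P$ a pod, $i$ an aggregation index, and $j$ a core index within that plane. Keep one reference coordinate per bundle, with all its path indices equal to 1. Replace the others by the differences
$$\alpha^l_P=x^l_{P,i,j}-x^l_{P,i,1}\qquad(l=2,3;\ j\ne1),$$
$$\beta^l_P=x^l_{P,i,1}-x^l_{P,1,1}\qquad(l=2,3;\ i\ne1),$$
$$\beta^l_E=x^l_{E,i}-x^l_{E,1}\qquad(l=1,4;\ i\ne1),$$
where we suppress $i$ and $j$ on the left.

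In these coordinates, $K$ is defined by the vanishing of all coordinates of slack bundles, together with equations for the flows. A flow from rack $E$ in pod $P$ to rack $E'$ in pod $P'\ne P$ gives
$$\alpha^2_P+\alpha^3_{P'}=0,\qquad(\beta^1_E+\beta^2_P)+(\beta^3_{P'}+\beta^4_{E'})=0. \tag{11}$$
A flow within a rack gives no equation.

A flow between two racks of one pod $P$ gives $\beta^1_E+\beta^4_{E'}=0$. Such a flow makes both pod bundles of $P$ slack, so $\beta^2_P=\beta^3_P=0$ are already equations. We may therefore use the second equation of (11) for this flow too.

Finally, replace $\beta^1_E$ by $\beta^1_E+\beta^2_P$ and $\beta^4_E$ by $\beta^4_E+\beta^3_P$, where $P$ is the pod of $E$. Then negate all difference coordinates of layers 3 and 4. Every equation now says either that two variables are equal or that one is zero. For instance, the slack condition $\beta^1_E=0$ equates the new variable of $E$ with $\beta^2_P$.

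**Rounding.** Join two variables if an equation equates them. On each connected component, set all variables to zero if the component has a zero equation. Otherwise set them all to the value of any one of them.

This gives an exact solution. Each variable moves by at most the number of variables times the largest violation. The change of coordinates and its inverse have norms $k^{O(1)}$, so $\operatorname{dist}(x,K)\le(kD)^{O(1)}s$. This proves (K1) and the theorem. ∎
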